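# Exact stability limits of feedback-feedforward stepsizes in gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on convex, locally smooth functions when the stepsize is the smaller of two bounds. One is a gain $\gamma$ divided by a look-ahead smoothness estimate, and the other is $\rho>1$ times the previous stepsize. We determine how much growth each gain tolerates. The dimension-free $\mathcal O(1/k)$ rate holds if and only if $\gamma\le\max\{\sqrt{\rho+1}/\rho,\ (\rho+1)/(2\rho)\}$. Above this curve convergence persists at a polynomially slower rate as long as $\gamma<\sqrt{1+1/\rho}$. Beyond this second curve the cost can grow exponentially. In particular, growing stepsizes are compatible with every gain below $\sqrt2$, which proves a conjecture of Iannelli. A cycle in three dimensions shows that $\sqrt2$ cannot be increased.

## I. INTRODUCTION

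An adaptive stepsize rule closes a loop around gradient descent (GD), and usually has two design constants. A gain sets the stepsize relative to the measured curvature, and a rate limiter restricts how quickly the stepsize may increase. One would like both to be large, so that the method takes long steps and recovers quickly after crossing a region of high curvature. Lyapunov arguments certify particular pairs of constants, but do not reveal how far these are from instability. Here we compute the whole stability region for one such loop.

Rules that estimate curvature from past iterates were developed in [2]–[4], and their stepsize ranges have since been enlarged [5], [6]. Malitsky and Mishchenko showed that their rule can diverge when its growth bound is deleted [3, Thm. 1]. Another line of work seeks rates faster than $1/k$ through other stepsize rules, either predetermined [7], [8] or adaptive [9]. Our subject is the look-ahead estimate $L_k$, which is measured on the step about to be taken. The test $\alpha_kL_k\le\gamma$ was used with $\gamma<1/2$ by Bello Cruz and Nghia [10]. Iannelli's adaptive feedback-feedforward gradient descent (AFFGD) [1] reaches every $\gamma<1$ by limiting the growth factor to $1/\gamma^2$. For $\gamma>1$ the condition obtained in [1] forces the stepsizes to decay geometrically, and it is conjectured there that growth can be permitted.

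We ask for the exact trade-off between gain and growth, and for what fails when it is exceeded. The answer consists of two curves, one for the $\mathcal O(1/k)$ rate and one for boundedness of the cost. To our knowledge neither was known. The first strictly improves the growth factor of [1] at every constant gain. For instance, the largest growth factor at unit gain is the golden ratio. The analysis also gives the exact gain margin of AFFGD and a stepsize law that needs neither constant.

Section II defines the closed loop. Section III contains the results, and Section IV evaluates them for some parameter values. All proofs are in the Appendix.

*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $\mathbb R^n$ or of a separable infinite-dimensional real Hilbert space $\mathcal H$. A function is $L$-smooth if its gradient is globally $L$-Lipschitz, and smooth if this holds for some $L$.

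## II. PRELIMINARIES

**Assumption 1.** The function $f$, defined on $\mathbb R^n$ or $\mathcal H$, is convex and differentiable. Its gradient is Lipschitz on each bounded set $D$, with constant $L_D$. It has a minimizer $x^\star$.

GD is the recursion
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k:=\nabla f(x_k),\qquad \alpha_k>0. \tag{1}$$
Write $F_k:=f(x_k)-f(x^\star)$. We assume $g_k\neq0$, since otherwise a minimizer has been found. The look-ahead estimate and the realized gain are
$$L_k:=\frac{\|g_{k+1}-g_k\|}{\|x_{k+1}-x_k\|},\qquad \ell_k:=\alpha_kL_k=\frac{\|g_{k+1}-g_k\|}{\|g_k\|}.$$
Given $\gamma>0$, $\rho>1$ and $\alpha_{-1}>0$, we study the law
$$\alpha_k=\min\{\gamma/L_k,\ \rho\,\alpha_{k-1}\}, \tag{2}$$
where $\gamma/0=\infty$. AFFGD with constant $\gamma\in(0,1)$ is the case $\rho=1/\gamma^2$.

We call stepsizes *admissible* if, for all $k\ge 0$,
$$\ell_k\le\gamma,\qquad \alpha_k\le\rho\,\alpha_{k-1}. \tag{3}$$
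Law (2) says that (3) holds with at least one equality at each step. It is implicit in $\alpha_k$ and has a solution by the intermediate value theorem. A *trajectory* is any sequence satisfying (1) and (2).

The worst-case error of the loop is
$$\mathcal W_k(\gamma,\rho):=\sup\frac{F_k}{L\|x_0-x^\star\|^2}.$$
The supremum runs over all finite $n$, all $L$-smooth convex $f$ on $\mathbb R^n$ with a minimizer $x^\star$, and all trajectories with $\alpha_{-1}=1/L$. The classical guarantee for GD corresponds to $\mathcal W_k=\mathcal O(1/k)$.

## III. TRADING GAIN AGAINST GROWTH

### A. Dissipation inequalities

When $\ell_k>1$ the cost can increase, so we add a gradient term to it. For $S_0>0$ and $S_{k+1}:=S_k+\alpha_k$, define
$$\begin{aligned}
E_k&:=F_k+\tfrac12\alpha_{k-1}\|g_k\|^2,\\
U_k&:=\|x_k-x^\star\|^2+2S_kF_k,\\
V_k&:=\|x_k-x^\star\|^2+2S_kE_k.
\end{aligned}$$

**Lemma 1.** Under Assumption 1, GD with arbitrary positive stepsizes satisfies
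$$E_{k+1}-E_k\le-\tfrac12\big(\alpha_{k-1}+\alpha_k-\alpha_k\ell_k^2\big)\|g_k\|^2, \tag{4a}$$
$$U_{k+1}-U_k\le-\alpha_k\big(S_k+S_{k+1}-2S_{k+1}\ell_k\big)\|g_k\|^2, \tag{4b}$$
$$V_{k+1}-V_k\le-\big(S_k(\alpha_{k-1}+\alpha_k)-S_{k+1}\alpha_k\ell_k^2\big)\|g_k\|^2. \tag{4c}$$

Potentials combining distance, cost and gradient norm are familiar in the globally smooth setting [11], [12]. The one-step estimates behind Lemma 1 appear in [1], and related ones in [3]. The difference from [1] is that the term $\|g_{k+1}\|^2$ is stored in the potential and used to compensate the next step.

### B. The stability regions

Set $q:=1/\rho$ and define the rate threshold and the cost threshold
$$\gamma_{\rm r}:=\max\Big\{\sqrt{q+q^2},\ \frac{1+q}{2}\Big\},\qquad \gamma_{\rm c}:=\sqrt{1+q}. \tag{5}$$
The first term of the maximum is the larger one for $\rho<3$. We always have $\gamma_{\rm r}<\gamma_{\rm c}<\sqrt2$.

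**Theorem 1.** Let Assumption 1 hold, let the stepsizes be admissible, and set $S_0=\alpha_{-1}/(1-q)$.

(i) If $\gamma\le\gamma_{\rm r}$, then
$$\|x_k-x^\star\|^2+2S_kF_k\le V_0. \tag{6}$$
If also $S_k\to\infty$ and the space is $\mathbb R^n$, then $x_k$ converges to a minimizer.

(ii) If $\gamma_{\rm r}<\gamma\le\gamma_{\rm c}$, then
$$F_k\le E_0^{1-p}\Big(\frac{V_0}{2S_k}\Big)^p,\qquad p:=\frac{1+q-\gamma^2}{(\rho-1)\gamma^2}\in[0,1). \tag{7}$$

(iii) Along trajectories, $S_k\to\infty$ whenever $\gamma<\gamma_{\rm c}$. In case (i) they satisfy $\alpha_k\ge\min\{\alpha_{-1},\gamma/L_D\}$, where $D$ is the closed ball of radius $\sqrt{V_0}$ about $x^\star$. Moreover, $\mathcal W_k=\mathcal O(1/k)$ in case (i) and $\mathcal W_k=\mathcal O(k^{-p})$ in case (ii).

Since $\gamma_{\rm r}\to\sqrt2$ as $\rho\downarrow1$, every gain below $\sqrt2$ admits a growth factor $\rho>1$ with a last-iterate $\mathcal O(1/k)$ rate. This proves the conjecture in [1, Sec. III-C].

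In case (i) there is no need to solve (2) exactly. One may start from $\rho\alpha_{k-1}$ and halve until $\ell_k\le\gamma$, which gives admissible stepsizes. By (6), the last rejected point $2x_{k+1}-x_k$ lies in the ball $D'$ of radius $3\sqrt{V_0}$ about $x^\star$. Hence $\alpha_k\ge\min\{\alpha_{-1},\gamma/(2L_{D'})\}$.

Our main result is that neither threshold can be moved.

**Theorem 2.** Let $\rho>1$.

(i) If $\gamma_{\rm r}<\gamma\le\gamma_{\rm c}$, there are $c_0>0$ and $p'<1$ such that $\mathcal W_k\ge c_0k^{-p'}$ for all large $k$. Instances of dimension $\mathcal O(\log k)$ suffice.

(ii) If $\gamma>\gamma_{\rm c}$, then $\mathcal W_k$ grows at least exponentially.

(iii) If $\gamma>\gamma_{\rm r}$, some smooth convex function on $\mathcal H$ with a minimizer has a trajectory with $\|x_k\|\to\infty$. If $\gamma>\gamma_{\rm c}$, one can also have $F_k\to\infty$. If $\rho\le3$ or $\gamma>\gamma_{\rm c}$, the trajectory can be chosen with $\alpha_k=\rho\alpha_{k-1}$ for all $k$.

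Together, the theorems give
$$\mathcal W_k=\mathcal O(1/k)\iff\gamma\le\gamma_{\rm r},\qquad\qquad \sup_k\mathcal W_k<\infty\iff\gamma\le\gamma_{\rm c}.$$

Between the thresholds, the cost can fall geometrically while the distance to $x^\star$ grows geometrically. Once the iterate is far away, a narrow valley forces the stepsize back to order $1/L$, and progress stalls. The examples are built by convex interpolation [13], [14], an approach used to construct cycles of first-order methods in [15].

Because (2) may have several solutions, Theorem 2 concerns the worst one. The trajectories in the last sentence of (iii), however, are generated by every linesearch that tries $\rho\alpha_{k-1}$ first and accepts it when $\ell_k\le\gamma$.

### C. Robustness

In [1], an inaccurate look-ahead is modeled by replacing the nominal gain $\gamma_0\in(0,1)$ with $\gamma_0/a$, where $a<1$. The growth bound is then tightened to recover convergence. Theorems 1 and 2 show that the *unchanged* bound $\rho=1/\gamma_0^2$ preserves the worst-case $\mathcal O(1/k)$ rate exactly when
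$$\frac1a\le\max\Big\{\sqrt{1+\gamma_0^2},\ \frac{1+\gamma_0^2}{2\gamma_0}\Big\}. \tag{8}$$
This gain margin is never below $2/\sqrt3$, and it tends to $\sqrt2$ as $\gamma_0\to1$.

For gains above $\sqrt2$, failure occurs in a fixed dimension and without any stepsize growth.

**Lemma 2.** For every $\gamma\in(\sqrt2,2)$ there is a smooth convex function on $\mathbb R^3$, with a minimizer, on which GD with $\alpha_k\equiv1$ has an orbit of period four with $\ell_k\equiv\gamma$ and $F_k\equiv1$.

This orbit is a trajectory for every $\rho$. Conversely, Theorem 1(i) shows that constant-stepsize GD in $\mathbb R^n$ converges whenever $\sup_k\alpha L_k<\sqrt2$. So the classical limit $2$ on $\alpha L$ becomes $\sqrt2$ when smoothness is measured only between consecutive iterates.

### D. A law with integral action

Inequality (4c) suggests using the accumulated stepsize $S_k$ as a controller state, through the single test
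$$(\alpha_kL_k)^2\le\frac{S_k}{S_k+\alpha_k}\Big(1+\frac{\alpha_{k-1}}{\alpha_k}\Big),\qquad S_0=\alpha_{-1}. \tag{9}$$

**Theorem 3.** Under Assumption 1, stepsizes satisfying (9) give (6). At each iteration some $\alpha_k$ attains equality in (9). With such choices, and $D$ as in Theorem 1,
$$\alpha_k\ge\min\{\alpha_{-1},1/L_D\},\qquad \liminf_{k\to\infty}\alpha_k\ge\sqrt2/L_D,$$
and in $\mathbb R^n$ the iterates converge to a minimizer.

The right side of (9) cannot be multiplied by any constant larger than one. The relaxed test would accept the cycle of Lemma 2 for $\gamma$ near $\sqrt2$ and $\alpha_{-1}$ large.

## IV. NUMERICAL ILLUSTRATION

Inverting (5), every growth factor preserves the $\mathcal O(1/k)$ rate when $\gamma\le1/2$. For larger gains, the largest such factor is
$$\rho_{\rm r}(\gamma)=\begin{cases}\dfrac1{2\gamma-1},&\frac12<\gamma\le\frac23,\\[2mm] \dfrac{1+\sqrt{1+4\gamma^2}}{2\gamma^2},&\frac23\le\gamma<\sqrt2.\end{cases}$$
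The table gives rounded values of the closed-form limits.

| $\gamma$ | 0.5 | 0.6 | 0.7 | 0.95 | 1 | 1.2 |
|---|---|---|---|---|---|---|
| $\rho>1$ used by AFFGD | 4 | 2.78 | 2.04 | 1.11 | none | none |
| Largest $\rho$ with $\mathcal W_k=\mathcal O(1/k)$ | $\infty$ | 5 | 2.78 | 1.74 | 1.62 | 1.25 |
| Largest $\rho$ with $\mathcal W_k$ bounded | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | 2.27 |

The choice $\gamma=0.95$ is reported in [1] to perform poorly because one bound stays active. At this gain, increasing the stepsize a thousandfold takes at least 68 iterations under the AFFGD growth bound. The exact bound permits it in 13.

## V. CONCLUSIONS

The gain and the growth factor of the look-ahead law are linked by two exact curves. The classical rate is lost beyond the first, and boundedness of the cost beyond the second. These thresholds are dimension-free, and the stability region in a fixed dimension may be larger when $\gamma\le\sqrt2$. We have not determined the exact exponent between the curves, or whether the cost always tends to its minimum when $\gamma=\gamma_{\rm c}$.

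## APPENDIX

The counterexamples use two auxiliary facts. For a family of triples $(x_i,g_i,F_i)$, put
$$B_{ij}:=F_j-F_i-\langle g_i,x_j-x_i\rangle.$$

**Lemma 3** ([13] for finite families, [14] for arbitrary families in Hilbert space). There is an $L$-smooth convex $f$ with $f(x_i)=F_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if
$$B_{ij}\ge\|g_i-g_j\|^2/(2L)\quad\text{for all }i,j. \tag{10}$$

Our families always contain the triple $(0,0,0)$, with index $\star$. Thus $0$ is a minimizer and $F_i$ is the optimality gap.

**Lemma 4.** Suppose (10) holds and $(x_0,g_0,F_0)$ has the largest gradient norm in the family. Then (10) still holds after adding the triples $(x_0+zg_0,\ g_0,\ F_0+z\|g_0\|^2)$, $z\ge0$.

*Proof.* For an old index $j$ we have $B_{zj}=B_{0j}$ and $B_{jz}=B_{j0}+z\langle g_0-g_j,g_0\rangle\ge B_{j0}$. For two new triples, both sides of (10) vanish. ∎

Lemma 4 lets us enforce the initialization $\alpha_{-1}=1/L$. Suppose a trajectory leaves $x_0$ with stepsize $\alpha$, and let $N\ge0$ be the least integer with $\rho^{N+1}/L\ge\alpha$. Prepend $N$ steps along the added ray, with stepsizes $\rho/L,\dots,\rho^N/L$ and ending at $x_0$. These steps have realized gain zero. The result is a trajectory initialized with $1/L$, provided that the step leaving $x_0$ has realized gain $\gamma$ or that $\rho^{N+1}/L=\alpha$. We call this a *ramp*. It moves the starting point by at most $\alpha\|g_0\|/(1-q)$.

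### A. Proof of Lemma 1

Convexity gives $F_{k+1}\le F_k-\alpha_k\langle g_k,g_{k+1}\rangle$. Expanding $\|g_{k+1}-g_k\|^2=\ell_k^2\|g_k\|^2$ turns this into
$$E_{k+1}\le F_k+\tfrac12\alpha_k(\ell_k^2-1)\|g_k\|^2, \tag{11}$$
which is (4a). Using Cauchy–Schwarz instead gives
$$F_{k+1}\le F_k-\alpha_k(1-\ell_k)\|g_k\|^2. \tag{12}$$
Convexity also gives
$$\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-2\alpha_kF_k+\alpha_k^2\|g_k\|^2.$$
Add $2S_{k+1}$ times (12) to this inequality and use $S_{k+1}-\alpha_k=S_k$ to obtain (4b). Adding $2S_{k+1}$ times (11) instead yields (4c). ∎

### B. Proof of Theorem 1

We have $S_k\ge\alpha_{k-1}/(1-q)$ for all $k$. This holds at $k=0$, and inductively $S_{k+1}\ge q\alpha_k/(1-q)+\alpha_k=\alpha_k/(1-q)$. Therefore
$$S_k\ge qS_{k+1},\qquad \alpha_{k-1}+\alpha_k\ge(1+q)\alpha_k. \tag{13}$$
With $\mu:=1+q-\gamma^2$, inequality (4a) gives
$$E_k-E_{k+1}\ge\tfrac\mu2\,\alpha_k\|g_k\|^2. \tag{14}$$

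*Item (i).* If $\gamma\le(1+q)/2$, then $U_k$ is nonincreasing by (4b) and (13). If $\gamma^2\le q(1+q)$, then $V_k$ is nonincreasing by (4c) and (13). Since $U_k\le V_k$, either case gives (6).

Now let $S_k\to\infty$ in $\mathbb R^n$. By (6) the iterates are bounded and all cluster points are minimizers. Let $x',x''$ be two cluster points. The nonincreasing potential converges for each choice of minimizer, so $\|x_k-x'\|^2-\|x_k-x''\|^2$ converges. Its limit equals both $-\|x'-x''\|^2$ and $\|x'-x''\|^2$, so $x'=x''$.

*Item (ii).* If $\mu=0$, then $p=0$ and (14) gives the claim. Otherwise let $\nu:=(\rho\gamma^2-1-q)/\mu>0$, so that $1+\nu=1/p$. By (4c), (13), (14) and $2S_kE_k\le V_k$,
$$V_{k+1}-V_k\le\nu\mu S_k\alpha_k\|g_k\|^2\le2\nu S_k(E_k-E_{k+1})\le\nu V_k\Big(1-\frac{E_{k+1}}{E_k}\Big).$$
Since $1+\nu z\le(1-z)^{-\nu}$ on $[0,1)$, the product $V_kE_k^\nu$ is nonincreasing. Hence $2S_kE_k^{1+\nu}\le V_0E_0^\nu$, which implies (7).

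*Item (iii).* If a trajectory stays in a bounded set $D$, induction in (2) gives $\alpha_k\ge\min\{\alpha_{-1},\gamma/L_D\}$. Suppose that $\mu>0$ and $\sum_k\alpha_k<\infty$. By (14) and Cauchy–Schwarz, $\sum_k\alpha_k\|g_k\|<\infty$. The trajectory is then bounded, so its stepsizes are bounded away from zero, a contradiction.

Finally, let $f$ be $L$-smooth, $\alpha_{-1}=1/L$ and $R=\|x_0-x^\star\|$. Then
$$E_0\le LR^2,\qquad V_0\le\Big(1+\frac2{1-q}\Big)R^2,\qquad S_k\ge\frac{k\min\{1,\gamma\}}L.$$
Substitution in (6) and (7) gives the bounds on $\mathcal W_k$. ∎

### C. Proof of Theorem 2 for $\gamma_{\rm r}<\gamma\le\gamma_{\rm c}$

We first build a periodic pattern of steps with no minimizer. We then bend it around the origin so that it spirals outward. Finally we attach a slow phase.

*Step 1: parameters.* Note that $\gamma_{\rm r}^2=q+\max\{q,(1-q)/2\}^2$. Hence $\bar t:=\sqrt{\gamma^2-q}$ satisfies $\max\{q,(1-q)/2\}<\bar t\le1$. Take $t$ slightly below $\bar t$ and define $c$ by
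$$1+t^2-2tc=\gamma^2. \tag{15}$$
At $t=\bar t$ this would give $c=(1-q)/(2\bar t)\in(0,1)$. We can therefore arrange
$$q<t<1,\qquad 0<c<1,\qquad c\ne t,\qquad 2tc<1-q.$$
Choose $\tau$ with $tc<\tau<\min\{c,(1-q)/2\}$. Then choose $\lambda\in(1,\rho t)$ so close to $\rho t$ that $2\tau<1-t/\lambda$.

For an integer $P\ge1$ and $k\in\mathbb Z$, define the $P$-periodic sequences
$$a_k:=\lambda^{k\bmod P},\qquad \phi_k:=\tau\sum_{m\ge0}t^ma_{k+m}.$$
With sums taken over one period, the ratio $\sum_ka_ka_{k+m}/\sum_ka_k^2$ is at most $1$. For fixed $m$ it tends to $\lambda^{-m}$ as $P\to\infty$. Dominated convergence gives
$$\frac{\sum_ka_k\phi_k}{\sum_ka_k^2}\longrightarrow\frac{\tau}{1-t/\lambda}<\frac12.$$
We can thus fix $P$ and $\theta>1$ such that
$$G:=\sum_{k=0}^{P-1}(a_k^2-2\theta a_k\phi_k)>0.$$
Define $b_0=0$ and $b_{k+1}=b_k+a_k^2-2\theta a_k\phi_k$ for $k\in\mathbb Z$. Then $b_{k+P}=b_k+G$.

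*Step 2: the pattern.* Let $e$ and $e_k$, $k\in\mathbb Z$, be orthonormal. The unit vectors $u_k:=\sqrt c\,e+\sqrt{1-c}\,e_k$ have pairwise inner products $c$. Set $y_0=0$ and $y_{k+1}=y_k-a_ku_k$ for $k\in\mathbb Z$.

Let $\bar B_{ij}$ denote the quantities $B_{ij}$ of the triples $(y_k,\ t^ku_k,\ t^k\phi_k)$. Since $t^k\phi_k-t^{k+1}\phi_{k+1}=\tau t^ka_k$ and $tc<\tau<c$,
$$\bar B_{ij}=\begin{cases}(1-\tau)t^ia_i+\sum_{l=i+1}^{j-1}(ct^i-\tau t^l)a_l>0,&j>i,\\[1mm] \sum_{l=j}^{i-1}(\tau t^l-ct^i)a_l>0,&j<i.\end{cases} \tag{16}$$

*Step 3: bending.* Let $\varepsilon>0$. The Gaussian kernel on a Hilbert space is positive definite [16]. So there is a map $\Phi$ into a Hilbert space with $\langle\Phi(y),\Phi(y')\rangle=\exp(-\varepsilon\|y-y'\|^2/2)$. Define
$$x_k:=\varepsilon^{-1/2}\exp(\varepsilon b_k/2)\,\Phi(y_k),\qquad s_k:=x_k-x_{k+1}.$$
Then
$$\langle x_i,x_j\rangle=\varepsilon^{-1}\exp(\varepsilon K_{ij}),\qquad K_{ij}:=\tfrac12\big(b_i+b_j-\|y_i-y_j\|^2\big).$$
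Shifting both indices by $P$ multiplies this inner product by $r^2$, where $r:=\exp(\varepsilon G/2)>1$. As $\varepsilon\to0$,
$$\langle s_i,x_j\rangle\to K_{ij}-K_{i+1,j}=a_i\big(\theta\phi_i+\langle u_i,y_j-y_i\rangle\big). \tag{17}$$
For every $\varepsilon$, the left side has the same sign as its limit. Also, (17) implies $\langle s_i,s_j\rangle\to a_ia_j\langle u_i,u_j\rangle$.

The cosine $c_k$ of the angle between $s_k$ and $s_{k+1}$ is therefore $P$-periodic and tends to $c$. Since $t\ne c$, the number $t$ is a simple root of the quadratic (15). For small $\varepsilon$ there are thus $P$-periodic numbers $t_k$, tending to $t$, with $1+t_k^2-2t_kc_k=\gamma^2$. Put $\omega_0=1$, $\omega_{k+1}=t_k\omega_k$ for $k\in\mathbb Z$, and
$$g_k:=\omega_k\frac{s_k}{\|s_k\|},\qquad \alpha_k:=\frac{\|s_k\|}{\omega_k},\qquad F_k:=\frac{\omega_k\|s_k\|\phi_k}{a_k}.$$
Then (1) holds and $\ell_k=\gamma$ for all $k$.

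The ratios of consecutive stepsizes, gradient norms and values are periodic and converge to those of the pattern. In particular $\alpha_{k+1}/\alpha_k\to a_{k+1}/(ta_k)\le\lambda/t<\rho$. So for small $\varepsilon$, law (2) holds and both $\|g_k\|$ and $F_k$ are decreasing. With $\omega:=\omega_P$, a shift by $P$ multiplies $\|g_k\|$ by $\omega$, and multiplies $F_k$ and $B_{ij}$ by $r\omega$.

*Step 4: interpolation.* We claim that for every sufficiently small $\varepsilon$ there is $\kappa>0$ with
$$B_{ij}\ge\kappa\max\{F_i,F_j\}\quad\text{for all distinct }i,j\in\mathbb Z\cup\{\star\}. \tag{18}$$
We have $B_{\star j}=F_j$. By the shift property it remains to treat $0\le i<P$. There are four cases, with $M$ a large integer independent of $\varepsilon$.

- If $j=\star$, then (17) gives $B_{i\star}=\langle g_i,x_i\rangle-F_i\to(\theta-1)t^i\phi_i>0$.
- If $j\ge M$, then $\langle u_i,y_j-y_i\rangle\le-c(j-i)$, so the limit in (17) is negative. Hence $\langle g_i,x_j\rangle<0$ and $B_{ij}\ge B_{i\star}+F_j$.
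- If $j\le-M$, we use $r>1$ and $r\omega\to t^P$. They give a constant $C$, independent of small $\varepsilon$, with $\|s_l\|\le C$ and $F_l\ge t^{l/2}/C$ for all $l<P$. Enlarging $C$, we also have $F_i\le C$. Since $\|g_i\|\le1$, we get $B_{ij}\ge F_j-C(1+i-j)\ge F_j/2$ for $M$ large. Here $F_j\ge F_i$.
- The remaining pairs are finite in number, and $B_{ij}\to\bar B_{ij}>0$ by (16) and (17).

This proves (18). Fix such an $\varepsilon$ from now on.

Let $\sigma:=r/\omega>1$. A shift by $P$ divides $\|g_k\|^2/F_k$ by $\sigma$. Hence, for a constant $C$ independent of the integer $m\ge0$,
$$\|g_k\|^2\le C\sigma^mF_k\qquad(k\ge-mP). \tag{19}$$
By (18) and (19), the triples with $k\ge-mP$, together with $\star$, satisfy (10) with $L=2C\sigma^m/\kappa$.

Taking $m=0$, Lemma 3 gives a smooth convex function on $\mathcal H$ and a trajectory with $\|x_{k+P}\|=r\|x_k\|$. This proves the first assertion of (iii).

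If $\rho\le3$, the construction has a variant with the growth bound always active. Take $t=q$, $P=1$, and $c$ slightly below $(1-q)/(2q)\le1$, so that $1+q^2-2qc<\gamma^2$. Choose $\tau$ as before. Then $a_k=1$ and $\phi_k=\tau/(1-q)<1/2$, so $G>0$ for some $\theta>1$. In Step 3 set $t_k:=qr$. This gives $\alpha_{k+1}=\rho\alpha_k$ exactly, and $\ell_k<\gamma$ for small $\varepsilon$. Step 4 applies unchanged, since $t_k\to t$.

*Step 5: the slow phase.* Return to the original construction, where $\ell_k\equiv\gamma$ and $\|g_0\|=1$. Let $Y$ be the closed span of $\{x_k:k\le0\}$. It contains $g_k$ for $k<0$.

It does not contain $g_0$. Indeed, let $y_1'\neq y_1$ be the reflection of $y_1$ in the hyperplane $e_0^\perp$, which contains all $y_k$ with $k\le0$. Then $\Phi(y_1)-\Phi(y_1')$ is orthogonal to $Y$ but not to $x_1$. So there is a unit vector $w\perp Y$ with $\langle g_0,w\rangle>0$.

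Enlarge the space by two new orthonormal directions $w_1,w_2$, and set
$$h:=g_0-\gamma\Big(\tfrac12w+\tfrac{\sqrt3}2w_1\Big),\qquad \beta:=\tfrac\gamma2\langle g_0,w\rangle>0.$$
Then $0<\|h\|^2=1-2\beta+\gamma^2<3$. With $\xi:=\|h\|/\sqrt3$, the unit vector $d:=-\xi w_1+\sqrt{1-\xi^2}\,w_2$ satisfies $\langle h,d\rangle=\gamma\|h\|/2$. Put $h':=h-2\langle h,d\rangle d$. These definitions give
$$\begin{gathered}\|h-g_0\|=\gamma,\qquad \|h'\|=\|h\|,\qquad \|h'-h\|=\gamma\|h\|,\\ \langle h,g_0\rangle=\langle h',g_0\rangle=1-\beta,\qquad h-g_0\perp Y,\qquad h'-g_0\perp Y.\end{gathered} \tag{20}$$

Let $0<\delta\le\min\{1,\alpha_0/4\}$ and $0<\eta\le\delta^2$. Define $\hat x_1:=x_0-\delta g_0$ and the convex, $(2/\eta)$-smooth function
$$Q(x):=F_0-\delta(1-\beta/2)+\langle h,x-\hat x_1\rangle+\eta^{-1}\langle d,x-\hat x_1\rangle^2.$$
Run GD on $Q$ from $\hat x_1$ with stepsize $\eta$. This produces triples $(\hat x_k,\hat g_k,\hat F_k)$, which we index by $\hat k$, for $1\le k\le J:=\lfloor\delta^2/\eta\rfloor$. The gradients alternate between $h$ and $h'$. Consequently $\|\hat x_k-\hat x_1\|\le\sqrt3\,\delta^2$ and, by convexity, $|\hat F_k-\hat F_1|\le3\delta^2$.

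We replace the old triples of positive index by these. By (20), every step still has realized gain $\gamma$. The growth bound holds because $\eta\le\delta\le\alpha_0$. It remains to check (10). The implied constants below do not depend on $i,k,\delta,\eta$.

Two new triples satisfy (10) for $L\ge2/\eta$, since both come from $Q$. For the index $0$, (20) gives
$$B_{0\hat k}=\beta\delta/2+\mathcal O(\delta^2),\qquad B_{\hat k0}=\beta\delta/2+\mathcal O(\delta^2).$$
Now let $i<0$ or $i=\star$, so that $x_i,g_i\in Y$. Since $\hat g_k-g_0\perp x_i-x_0$,
$$B_{\hat ki}=B_{0i}+\mathcal O(\delta).$$
Put $z:=(\delta+(k-1)\eta)/\alpha_0\le2\delta/\alpha_0\le1/2$. The points $\hat x_k$ and $(1-z)x_0+zx_1$ have the same projection onto $Y$, where $x_1$ is the old point. Therefore
$$B_{i\hat k}=(1-z)B_{i0}+zB_{i1}+\mathcal O(\delta).$$
By (18), we can fix $\delta$ so small that, for all such $i,k,\eta$,
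$$B_{0\hat k},B_{\hat k0}\ge\frac{\beta\delta}4,\qquad B_{i\hat k},B_{\hat ki}\ge\frac\kappa4\max\{F_i,F_0\},\qquad \hat F_k\ge\frac{F_0}2. \tag{21}$$

*Step 6: the rate.* For large $m$, take $\eta=\sigma^{-m}$. By (18), (19) and (21), the triples with $-mP\le k\le0$, the new triples and $\star$ satisfy (10) with $L=C_1\sigma^m$, where $C_1$ is independent of $m$. They span a space of dimension at most $mP+4$.

The largest gradient norm is $\|g_{-mP}\|=\omega^{-m}$, so we may prepend a ramp at $x_{-mP}$. By Lemma 3 we obtain a trajectory initialized with $1/L$, at distance at most $C_2r^{-m}$ from the minimizer. Its gap remains at least $F_0/2$ for at least $J$ steps. Hence
$$\mathcal W_k\ge\frac{F_0}{2C_1C_2^2}\Big(\frac{r^2}{\sigma}\Big)^m\qquad\text{for }k\le\delta^2\sigma^m.$$
Given a large $k$, choose the least $m$ with $\delta^2\sigma^m\ge k$. Then $m=\mathcal O(\log k)$, and (i) follows with $p'=1-2\log r/\log\sigma<1$. ∎

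### D. Proof of Theorem 2 for $\gamma>\gamma_{\rm c}$

Let $\sqrt\rho<r<\rho$ and $0<z<1$. For orthonormal $e_0,e_1,\dots$, define
$$x_0=e_0,\qquad x_{k+1}=zx_k+r^k\sqrt{r^2-z^2}\,e_{k+1}.$$
Then $\langle x_i,x_j\rangle=z^{j-i}r^{2i}$ for $j\ge i$. With $b:=qr^2>1$, set
$$\alpha_k:=\rho^k,\qquad g_k:=q^k(x_k-x_{k+1}),\qquad F_k:=\tfrac12(1-z)(1-q)b^k.$$

For $j\le i$ we have $\langle g_i,x_j\rangle=(1-z)b^i(z/r^2)^{i-j}$. For $j>i$ this inner product is negative. Since $z/r^2<q$, it follows that $\langle g_i,x_i-x_j\rangle\ge2F_i$ for every $j\ne i$, including $j=\star$. Thus $B_{ij}\ge F_i+F_j\ge F_0$ for all distinct indices.

The norms $\|g_k\|=(qr)^k\|g_0\|$ decrease, so (10) holds for every $L\ge2\|g_0\|^2/F_0$. Direct computation gives
$$\ell_k^2=1+q^2r^2+\frac{2q(1-z)(r^2-z)}{1+r^2-2z}.$$
This tends to $1+q$ as $z\to1$ and $r^2\to\rho$, so we can arrange $\ell_k<\gamma$.

Lemma 3 now gives a trajectory on $\mathcal H$ with $\alpha_k=\rho\alpha_{k-1}$, $\|x_k\|=r^k$ and $F_k=b^kF_0$. This completes (iii). For (ii), take $L$ to be a large integer power of $\rho$, prepend a ramp, and apply Lemma 3 to finite initial segments. Neither $L$ nor the ramp depends on the length of the segment. ∎

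### E. Proof of Lemma 2

For $\zeta>0$ and $k$ modulo $4$, let
$$x_k=\big(\cos\tfrac{k\pi}2,\ \sin\tfrac{k\pi}2,\ (-1)^k\zeta\big),\qquad g_k=x_k-x_{k+1},\qquad F_k=1.$$
Then
$$B_{k,k+1}=2+4\zeta^2,\quad B_{k,k+2}=2,\quad B_{k,k+3}=4\zeta^2,\quad B_{k\star}=2\zeta^2,\quad B_{\star k}=1.$$
All are positive, so (10) holds for large $L$. Finally, $\ell_k^2=(2+8\zeta^2)/(1+2\zeta^2)$, which takes every value in $(2,4)$. ∎

### F. Proof of Theorem 3

By (4c), test (9) makes $V_k$ nonincreasing, which gives (6).

Regard both sides of (9) as continuous functions of the trial stepsize $\alpha$. The right side decreases from $\infty$ to $0$. The realized gain tends to $0$ as $\alpha\to0$, and it is at least
$$1-\langle\nabla f(x_k-\alpha g_k),g_k\rangle/\|g_k\|^2.$$
The inner product is nonincreasing in $\alpha$. Its limit is nonpositive because $f$ is bounded below. Hence the left side of (9) eventually exceeds the right, and equality is attained.

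Assume equality at every step. Using $L_k\le L_D$ and $S_k\ge\alpha_{k-1}$,
$$(\alpha_kL_D)^2\ge\frac{S_k}{S_k+\alpha_k}\Big(1+\frac{\alpha_{k-1}}{\alpha_k}\Big)\ge\frac{\alpha_{k-1}}{\alpha_k}.$$
So $\alpha_k<\alpha_{k-1}$ implies $\alpha_k>1/L_D$. This proves the first lower bound and shows that $S_k\to\infty$.

If $a:=\liminf_k\alpha_k$ is finite, take the lower limit in the first inequality along a subsequence with $\alpha_k\to a$. This gives $(aL_D)^2\ge2$. Convergence of the iterates follows as in Theorem 1(i). ∎
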